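\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\End}{\mathcal{E}}
\newcommand{\meetE}{\sqcap_{\End}}
\newcommand{\sg}[1]{\langle #1\rangle}
\DeclareMathOperator{\Sub}{Sub}
\DeclareMathOperator{\Part}{Part}
\DeclareMathOperator{\Lat}{Lat}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\im}{im}

\title{On Membership in Generated Sublattices:\\ Polynomial Time for Partitions,\\ Undecidability for Rational Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $u_1,\dots,u_k$ and $w$ be elements of a lattice. We study the problem of deciding whether $w$ can be obtained from the $u_i$ by meets and joins. For partitions, this asks whether an agent's knowledge arises from that of other agents by nesting distributed and common knowledge. We treat the problem as the computation of a meet of join-endomorphisms. (1) For partitions of an $n$-element set, we solve it in time $O(kn^3+n^5)$. (2) For subspaces of $\Q^d$, we show that it is undecidable, already for one fixed $d$ and one fixed list of generators. (3) For subspaces of $\F^d$ over a fixed finite field, we show that it is EXPTIME-complete, and that deterministic time $2^{\Theta(d)}$ is necessary and sufficient up to factors polynomial in $k$. (4) For some fixed $d$, it is undecidable whether given subspaces generate the whole subspace lattice of $\Q^d$. (5) For some $d$, this lattice has two join-endomorphisms, each described by a finite table, whose meet is not computable.
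\end{abstract}

\section{Introduction}

Partitions of a set and subspaces of a vector space are the two classical sources of non-distributive lattices. Their role in lattice theory resembles that of permutations and matrices in group theory; for instance, every finite lattice embeds in a finite partition lattice~\cite{PT}. A first algorithmic question about any such structure is \emph{membership}: does a given element lie in the substructure generated by some others? For permutation groups this can be decided in polynomial time~\cite{FHL}, and for groups of integer matrices it is undecidable~\cite{Mih}. We answer the corresponding questions for lattices.

Our starting point is the work of Quintero, Pinz\'on, Ram\'irez and Valencia~\cite{QPRV} on the lattice $\End(L)$ of join-endomorphisms of a lattice $L$. They interpret meets in $\End(L)$ as distributed knowledge, and give algorithms that compute them. We shall see that a generated sublattice of $L$ is itself described by such a meet. Both our algorithm and our lower bounds come from this description.

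\subsection{Computing Nested Group Knowledge}

In an Aumann structure~\cite{Aum}, each agent is represented by a partition of a set $\Omega$ of states. The \emph{distributed knowledge} of two agents is represented by the meet of their partitions, and their \emph{common knowledge} by the join~\cite{FHMV}. Whether an agent has exactly the distributed knowledge of two others can be decided in almost linear time~\cite{QPRV}.

Both operations produce a new agent, so they can be nested. One may ask what is common knowledge among several teams, each of which pools the knowledge of its members, then pool the result with further agents, and so on. Such nested expressions index the modalities of the logic in~\cite{FO}. This leads to the following decision problem: \emph{Given agents $1,\dots,k$ and $m$, is the knowledge of $m$ equal to some nested combination of the knowledge of $1,\dots,k$?} It is the membership problem for partition lattices. Four partitions may already generate all partitions of $\Omega$ (see~\cite{CO}), so listing the combinations takes superexponential time. We show that polynomial time suffices.

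In a \emph{linear} Aumann structure the states are the vectors of $\F^d$, and each agent observes some linear functions of the state. Agent $i$ then confuses two states iff their difference lies in a subspace $U_i$. Distributed knowledge becomes $U_i\cap U_j$ and common knowledge becomes $U_i+U_j$. The problem is now one of linear algebra: \emph{Can a given subspace be obtained from $U_1,\dots,U_k$ by sums and intersections?} Our main theorem says that over $\Q$ no algorithm decides this.

\subsection{Computing Meets in Large Lattices}

The meet of two join-endomorphisms of a finite lattice $L$ can be computed in time polynomial in $|L|$~\cite{QRRV,QPRV}. For powerset lattices much more is shown in~\cite{QPRV}: the equation $h=f\meetE g$ can be tested in time quadratic in the \emph{height} of $L$. It is natural to ask how far this exponential saving extends beyond distributive lattices.

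We show that a bound polynomial in the height holds for partition lattices. It fails for subspace lattices, even though they are modular. Over a finite prime field, evaluating the meet of two join-endomorphisms at one point is EXPTIME-hard. Over $\Q$, the meet need not be computable, and the equation $h=f\meetE g$ is undecidable even when $h$ is the constant map with value $\bot$.

\subsection{Main Results and Organization}

We prove the following.
\begin{enumerate}
\item Membership in the sublattice generated by $k$ partitions of an $n$-element set can be decided in time $O(kn^3+n^5)$ (Theorem~\ref{thm:part}).
\item For some $d$, there is a finitely generated lattice of subspaces of $\Q^d$ with undecidable membership problem (Theorem~\ref{thm:Q}).
\item Over each fixed finite field, membership is EXPTIME-complete. It can be decided in time $k\,2^{O(d)}$, and there is an $\varepsilon>0$ such that it cannot be decided in deterministic time $2^{\varepsilon d}k^{O(1)}$ (Theorem~\ref{thm:finite}).
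\item The meet of two join-endomorphisms given by finite tables can be non-computable over $\Q$, and is EXPTIME-hard to evaluate over $\F_p$ (Theorem~\ref{thm:two}).
\item In suitable fixed dimensions over $\Q$, it is undecidable whether such a meet is constantly $\bot$, and whether given subspaces generate all subspaces (Theorem~\ref{thm:gen}).
\end{enumerate}

Section~\ref{sec:meet} contains the algorithm. The lower bounds use subsets of a product of two vector spaces whose rows and columns are all subspaces. Section~\ref{sec:trans} contains the main construction: finitely many pairs of vectors, in a slightly larger space, can generate prescribed linear families of pairs \emph{without creating any further consequences in the original space}. Section~\ref{sec:horn} uses such families to simulate Horn clauses. The lower bounds follow in Section~\ref{sec:main}.

\section{Notation, Definitions and Elementary Facts}

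\paragraph{Lattices.}
All lattices have finite height, the height being the greatest length of a chain. We write $\sqsubseteq,\sqcup,\sqcap,\bot,\top$ for their order, operations and bounds. A \emph{join-endomorphism} of $L$ is a self-map that preserves $\bot$ and binary joins. Under the pointwise order these maps form a complete lattice $\End(L)$. Its joins are pointwise, but its meet $\meetE$ in general is not.

We write $\Lat(u_1,\dots,u_k)$ for the least sublattice containing $u_1,\dots,u_k,\bot,\top$.

\begin{prob}[Membership]
Given $u_1,\dots,u_k,w\in L$, decide whether $w\in\Lat(u_1,\dots,u_k)$.
\end{prob}

Including the bounds is only a convenience. They can always be listed as generators. Conversely, $w$ is generated without them iff it belongs to $\Lat(u_1,\dots,u_k)$ and lies between the meet and the join of all the $u_i$.

\paragraph{Partitions and subspaces.}
$\Part(n)$ is the lattice of partitions of $\{1,\dots,n\}$, with finer partitions lower. $\Sub(V)$ is the lattice of subspaces of $V$. Vector spaces are finite-dimensional and come with a basis, and an input subspace is given by a basis. We write $\sg{x}$ for the span of $x$; a \emph{line} is a one-dimensional subspace. By $B^\perp$ we mean the annihilator of $B$ under the standard bilinear form, so that $B^{\perp\perp}=B$.

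We use two classical facts. The first comes from the coordinatization of projective space~\cite{vN}; see also \cite[Sections 4 and 5]{Cz}. For the second see \cite[Lemma 3.5]{Cz}.

\begin{prop}\label{prop:facts}
Let $\F$ be a prime field, that is, $\Q$ or $\F_p$.
\begin{enumerate}[label=\textup{P.\arabic*},ref=P.\arabic*]
\item\label{frame} If $u_1,\dots,u_d$ is a basis of $\F^d$ and $d\ge3$, every subspace of $\F^d$ is obtained by sums and intersections from the lines $\sg{u_i}$ and $\sg{u_i-u_j}$, $i\ne j$.
\item\label{scalars} For any field $\mathbb K\supseteq\F$, taking $\mathbb K$-spans is a lattice embedding $\Sub(\F^d)\to\Sub(\mathbb K^d)$ that preserves the bounds.
\end{enumerate}
\end{prop}

\section{Generated Sublattices as Meets of Join-Endomorphisms}\label{sec:meet}

For $u\in L$, let $c_u(x)$ be the least element of $\{\bot,u,\top\}$ above $x$. Then $c_u\in\End(L)$. The next proposition reduces membership to a meet of these maps.

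\begin{prop}\label{prop:closure}
Let $M=\Lat(u_1,\dots,u_k)$ and $h=c_{u_1}\meetE\cdots\meetE c_{u_k}$. Then $h(x)$ is the least element of $M$ above $x$. In particular, $w\in M$ iff $h(w)=w$.
\end{prop}
\begin{proof}
Let $c(x)$ be the least element of $M$ above $x$, which exists by finite height. Since $M$ contains $\bot$ and is closed under joins, $c\in\End(L)$. Also $c\sqsubseteq c_{u_i}$ for all $i$, so $c\sqsubseteq h$.

The set $\{x\mid h(x)\sqsubseteq x\}$ contains $\bot$, $\top$ and every $u_i$. It is closed under joins because $h$ preserves them, and under meets because $h$ is monotonic. Hence it contains $M$, and $h(x)\sqsubseteq h(c(x))\sqsubseteq c(x)$.
\end{proof}

\subsection{An Algorithm for Lattices with an Implicational Basis}

The algorithm \texttt{GMeet} of~\cite{QRRV,QPRV} starts from the pointwise meet, and lowers values until joins are preserved. We run the same kind of iteration on a presentation of $L$.

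\begin{defi}
An \emph{implicational basis} of a finite lattice $L$ consists of a set $X\subseteq L$ and a set $\Gamma$ of implications $A\to x$, with $A\subseteq X$ and $x\in X$, subject to two conditions. Every element of $L$ is the join of a subset of $X$. For $B\subseteq X$ and $x\in X$, we have $x\sqsubseteq\bigsqcup B$ iff $x$ can be derived from $B$ using $\Gamma$.
\end{defi}

\begin{prop}\label{prop:algo}
Let $L$ have height $\ell\ge1$ and an implicational basis $(X,\Gamma)$ whose implications have at most $r\ge1$ premises. From the restrictions of $f_1,\dots,f_k\in\End(L)$ to $X$, the restriction of $h=f_1\meetE\cdots\meetE f_k$ can be computed with $O(k|X|+r^2\ell\,|\Gamma|)$ lattice operations.
\end{prop}
\begin{proof}
Start with $\varphi(x)=f_1(x)\sqcap\dots\sqcap f_k(x)$ for $x\in X$. As long as some implication $A\to x$ has $\varphi(x)\not\sqsubseteq\bigsqcup\varphi(A)$, perform the update
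\begin{equation}\label{eq:update}
\varphi(x)\gets\varphi(x)\sqcap\bigsqcup\varphi(A).
\end{equation}
The invariant $h(x)\sqsubseteq\varphi(x)$ is preserved, since $h(x)\sqsubseteq\bigsqcup h(A)\sqsubseteq\bigsqcup\varphi(A)$. Each value drops at most $\ell$ times. An implication needs to be examined once at the start, and again only when the value of one of its premises drops. So it is examined at most $1+r\ell$ times, which gives the stated cost.

On termination put $\bar\varphi(a)=\bigsqcup\{\varphi(x)\mid x\in X,\ x\sqsubseteq a\}$. By induction on derivations, $x\sqsubseteq\bigsqcup B$ implies $\varphi(x)\sqsubseteq\bigsqcup\varphi(B)$. Thus $\bar\varphi(\bigsqcup B)=\bigsqcup\varphi(B)$ for all $B\subseteq X$, so $\bar\varphi$ is a join-endomorphism extending $\varphi$. It lies below every $f_i$, hence below $h$. The invariant now gives $\bar\varphi=h$.
\end{proof}

\subsection{Membership in Partition Lattices}

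\begin{thm}\label{thm:part}
Given $\pi_1,\dots,\pi_k,\pi\in\Part(n)$, one can decide in time $O(kn^3+n^5)$ whether $\pi\in\Lat(\pi_1,\dots,\pi_k)$. If so, one obtains a straight-line program that computes $\pi$ from $\pi_1,\dots,\pi_k,\bot,\top$ with $O(n^3)$ meets and joins. Within the same time one can decide whether the $\pi_i$ generate $\Part(n)$.
\end{thm}
\begin{proof}
Let $X$ consist of the atoms $\alpha_{ab}$, whose only non-singleton block is $\{a,b\}$. Since joins are transitive closures, the $O(n^3)$ implications $\{\alpha_{ab},\alpha_{bc}\}\to\alpha_{ac}$ form an implicational basis. The height is $n-1$. Store partitions as arrays of block labels. A meet then takes time $O(n)$ by radix sorting pairs of labels, and a join takes time $O(n)$ by graph search.

Proposition~\ref{prop:algo} therefore computes $h=c_{\pi_1}\meetE\cdots\meetE c_{\pi_k}$ on the atoms in time $O(kn^3+n^5)$. We obtain $h(\pi)$ as the join of the $h(\alpha_{ab})$ with $\alpha_{ab}\sqsubseteq\pi$, and apply Proposition~\ref{prop:closure}. The $\pi_i$ generate $\Part(n)$ iff $h$ fixes all atoms.

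Each initial value $\varphi(\alpha_{ab})$ is a possibly empty meet of generators, of which at most $n-1$ are needed. There are $O(n^3)$ updates~\eqref{eq:update}, each with two operations. Recording these steps and the final join gives the program.
\end{proof}

The proof rests on the small number of atoms of $\Part(n)$. A subspace lattice has exponentially or infinitely many atoms. The remaining sections show that this difficulty cannot be avoided.

\section{A Representation by Transverse Sets}\label{sec:trans}

In this section and the next, $\F$ is a prime field. For $P\subseteq V\times W$, the \emph{row} at $x\in V$ is $P(x)=\{y\mid(x,y)\in P\}$, and the \emph{column} at $y\in W$ is $\{x\mid (x,y)\in P\}$.

\begin{defi}
A set $P\subseteq V\times W$ is \emph{transverse} if all its rows and columns are subspaces. We write $\cl(\Sigma)$ for the least transverse set containing $\Sigma$.
\end{defi}

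The name is taken from~\cite{BGM}, where empty rows and columns are also allowed. Our transverse sets contain all \emph{trivial pairs} $(x,0)$ and $(0,y)$. The zero set of a bilinear map is transverse. So is an intersection of transverse sets, and so is the preimage of a transverse set under a pair of linear maps. Enlarging $V$ or $W$ adds only trivial pairs to $\cl(\Sigma)$, so we may pad dimensions freely.

\subsection{Join-Endomorphisms and Sublattices}

The next two lemmas specialize known descriptions of Galois connections and subdirect products~\cite{Shm,Wil,Fra}. We include the short proofs.

\begin{lem}\label{lem:endo}
For transverse $P\subseteq\F^d\times\F^d$, let $f_P(A)=\big(\bigcap_{x\in A}P(x)\big)^\perp$. Then $P\mapsto f_P$ is an order anti-isomorphism from the transverse sets onto $\End(\Sub(\F^d))$. Consequently $f_P\meetE f_{P'}=f_{\cl(P\cup P')}$. Moreover, $(x,y)\in P$ iff $f_P(\sg x)\subseteq\sg y^\perp$.
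\end{lem}
\begin{proof}
A column contains $A+A'$ iff it contains $A$ and $A'$, and every column contains $0$. So $f_P$ is a join-endomorphism, and $f_P(\sg x)=P(x)^\perp$.

Given a join-endomorphism $f$, let $P_f=\{(x,y)\mid f(\sg x)\subseteq\sg y^\perp\}$. Its rows are the subspaces $f(\sg x)^\perp$. Its columns are subspaces because $f(0)=0$ and $f(\sg{\lambda x+\mu x'})\subseteq f(\sg x)+f(\sg{x'})$. Both constructions reverse order. They are mutually inverse since a join-endomorphism is determined by its values on lines.
\end{proof}

For subspaces $A\subseteq V$ and $B\subseteq W$, write $[A,B]$ for the subspace $A\oplus B^\perp$ of $V\oplus W$. Then
\begin{equation}\label{eq:box}
[A,B]+[A',B']=[A+A',B\cap B'],\qquad [A,B]\cap[A',B']=[A\cap A',B+B'].
\end{equation}

\begin{lem}\label{lem:lattice}
Let $\dim V,\dim W\ge3$ and $P=\cl(\Sigma)\subseteq V\times W$. Then
\[M_P=\{[A,B]\mid A\times B\subseteq P\}\]
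is a sublattice of $\Sub(V\oplus W)$ containing both bounds. It is generated by the subspaces $[\sg x,\sg y]$ with $(x,y)\in\Sigma$, together with $[A,0]$ and $[0,B]$, where $A$ and $B$ range over the lines in~\ref{frame} for $V$ and $W$.
\end{lem}
\begin{proof}
By~\eqref{eq:box} and transversality, $M_P$ is a sublattice. It contains the bounds $[0,W]$ and $[V,0]$, and it contains the lattice $M$ generated by the listed subspaces.

By~\eqref{eq:box} and~\ref{frame}, $M$ contains $[A,0]$ and $[0,B]$ for all $A$ and $B$. If $[A,B]\in M$, $A'\subseteq A$ and $B'\subseteq B$, it follows that
\[[A',B']=([A,B]\cap[A',0])+[0,B']\in M.\]
Together with~\eqref{eq:box}, this shows that $\{(x,y)\mid[\sg x,\sg y]\in M\}$ is transverse. This set contains $\Sigma$, hence $P$. Finally, let $A\times B\subseteq P$, and take finite nonempty spanning sets $\{x_i\}$ of $A$ and $\{y_j\}$ of $B$. Then $[A,B]=\sum_i\bigcap_j[\sg{x_i},\sg{y_j}]\in M$.
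\end{proof}

For finite $\Sigma$, deciding whether $(x,y)\in\cl(\Sigma)$ is therefore an instance of the membership problem, with target $[\sg x,\sg y]$.

\subsection{Finite Generation of Linear Families}

A \emph{linear family} is a set $\{(Sa,Ta)\mid a\in E\}$, where $S:E\to V$ and $T:E\to W$ are injective linear maps. Its members, apart from scalar multiples, share no row or column. To generate them from a few pairs we therefore need extra dimensions.

We first treat the family $\{(a,a)\}$ in $E=\F^s$. Let $Z=\F^{2s}$, and define an alternating bilinear map $\beta:E\times E\to Z$ by
\[\beta(a,b)_r=\sum_{i<j,\ i+j=r}(a_ib_j-a_jb_i).\]
Then $\beta(a,b)=0$ iff $a$ and $b$ are linearly dependent. Indeed, suppose they are independent. After subtracting a multiple of one from the other and possibly swapping them, the last nonzero coordinates of $a$ and $b$ are at positions $i<j$. Then $\beta(a,b)_{i+j}=a_ib_j\ne0$.

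Let $e_1,e_2$ be a basis of $\F^2$, and consider the transverse set
\[G=\{(a+t_1e_1+t_2e_2,\ (b,z_1,z_2))\mid\beta(a,b)=t_1z_1+t_2z_2\}\subseteq(E\oplus\F^2)\times(E\oplus Z^2).\]

\begin{lem}\label{lem:local}
There is a set $\Theta\subseteq G$ of $O(s^2)$ pairs, computable in time polynomial in $s$, such that $(a,(a,0,0))\in\cl(\Theta)$ for every $a\in E$.
\end{lem}
\begin{proof}
Let $u_1,\dots,u_s$ be the basis of $E$. For each $x$ among
\[u_i,\qquad e_1,\qquad e_2,\qquad e_1+e_2,\qquad \pm u_i+e_1,\qquad \pm u_i+e_2,\]
put into $\Theta$ the pairs $(x,y)$ with $y$ in a basis of $G(x)$. Let $H=\cl(\Theta)\subseteq G$. Call $x$ \emph{full} if $H(x)=G(x)$. The listed vectors are full. In particular, every column of $H$ at a vector $(0,z_1,z_2)$ contains $E$.

Suppose that $a+e_1$ and $a'+e_2$ are full, and let $x=a+a'+e_1+e_2$. The column of $H$ at $(b,\beta(a,b),\beta(a',b))$ contains $a+e_1$ and $a'+e_2$, hence $x$. The column at $(0,z,-z)$ contains $E$ and $e_1+e_2$, hence $x$. As $b$ and $z$ vary, these vectors span $G(x)$. So $x$ is full.

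Next, the column at $(b,\beta(a+a',b),0)$ contains $x$ and $e_2$, hence $a+a'+e_1$. The column at $(0,0,z)$ contains $E$ and $e_1$, hence $a+a'+e_1$. These vectors span $G(a+a'+e_1)$, so $a+a'+e_1$ is full. By symmetry, so is $a+a'+e_2$.

Thus the set of $a$ for which both $a+e_1$ and $a+e_2$ are full is closed under addition. It therefore contains every integer combination $a$ of the $u_i$. For such $a$, the column at $(a,0,0)$ contains $a+e_1$ and $e_1$, hence $a$. Over a prime field every vector is a scalar multiple of an integer combination, and $H$ is closed under scaling either entry.
\end{proof}

We cannot simply attach one copy of $G$ for each family. Pairs derived from other families could then enter the copy, which might process them and return unwanted pairs. We use two copies instead. They produce $(Sa,a')$ and $(Sa,Ta+a')$, where $a'$ is a copy of $a$ in a new summand. These two pairs yield $(Sa,Ta)$, while knowing their difference does not yield either of them. Information thus flows in one direction only.

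\begin{thm}\label{thm:fg}
Let $P\subseteq V\times W$ be the closure of the union of $m$ linear families, given by $S_j:E_j\to V$ and $T_j:E_j\to W$. One can compute in polynomial time spaces $\widehat V\supseteq V$ and $\widehat W\supseteq W$, and a finite set $\Sigma\subseteq\widehat V\times\widehat W$, such that
\[\cl(\Sigma)\cap(V\times W)=P.\]
Here $\dim\widehat V=\dim V+4m$ and $\dim\widehat W=\dim W+9\sum_j\dim E_j$.
\end{thm}
\begin{proof}
Let $Z_j,G_j,\Theta_j$ be the objects above for $E_j$. Let $g=(j,\epsilon)$ range over $\{1,\dots,m\}\times\{0,1\}$, and put
\[\widehat V=V\oplus\bigoplus_g\F^2,\qquad \widehat W=W\oplus\bigoplus_jE_j\oplus\bigoplus_{g=(j,\epsilon)}Z_j^2.\]
A superscript indicates the summand in which a vector is placed. For $g=(j,\epsilon)$ define injective linear maps
\begin{align*}
\sigma_g&:E_j\oplus\F^2\to\widehat V,&\sigma_g(a,t)&=S_ja+t^g,\\
\tau_g&:E_j\oplus Z_j^2\to\widehat W,&\tau_g(b,z)&=\epsilon\,T_jb+b^j+z^g.
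\end{align*}
Let $\Sigma=\bigcup_g(\sigma_g\times\tau_g)(\Theta_j)$. By Lemma~\ref{lem:local}, $\cl(\Sigma)$ contains $(S_ja,a^j)$ and $(S_ja,T_ja+a^j)$ for all $j$ and $a$. So it contains $(S_ja,T_ja)$, and hence $P$.

For the reverse inclusion we construct a transverse set $\widehat P\supseteq\Sigma$ whose restriction to $V\times W$ is $P$. Write $\hat y\in\widehat W$ in components as $(y,(b_j)_j,(z_g)_g)$. Let $R\subseteq V\times\widehat W$ consist of the pairs $(x,\hat y)$ such that
\begin{enumerate}[label=(\alph*)]
\item $(x,y)\in P$;
\item for each $j$, the vectors $x$ and $S_jb_j$ are linearly dependent;
\item for each $g=(j,\epsilon)$, either $x\in\im S_j$ or $z_g=0$.
\end{enumerate}
Each condition defines a transverse set. So $R$ is transverse, and $R\cap(V\times W)=P$. Put $G_g=(\sigma_g\times\tau_g)(G_j)$ and
\[\widehat P=R\ \cup\ \bigcup_gG_g\ \cup\ (\widehat V\times\{0\}).\]
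We make three observations.
\begin{enumerate}
\item A vector of $\widehat V\setminus V$ lies in at most one $\im\sigma_g$, since the summands $\F^2$ are distinct.
\item A nonzero vector of $\widehat W$ lies in at most one $\im\tau_g$. For different $j$, this follows by comparing the new summands. If $\tau_{(j,0)}(b,z)=\tau_{(j,1)}(b',z')$, then $z=z'=0$, $b=b'$ and $T_jb=0$, so $b=0$.
\item Let $\hat y=\tau_g(b,z)\ne0$ and $x\in V$. Then $(x,\hat y)\in R$ iff $(x,\hat y)\in G_g$. If $b\neq0$, both statements say that $x\in\sg{S_jb}$. For $G_g$ this is the property of $\beta$. For $R$ it is (b), and then (a) and (c) hold because $(S_jb,T_jb)\in P$ and $x\in\im S_j$. If $b=0$, then $z\ne0$, and both statements say that $x\in\im S_j$.
\end{enumerate}
By (3), the row of $\widehat P$ at $x\in V$ is $R(x)$. By (1), every other row is zero or a row of a single $G_g$. By (2) and (3), the column at a nonzero $\hat y\in\im\tau_g$ is the column of $G_g$. The column at any other nonzero $\hat y$ is the column of $R$, and the column at $0$ is $\widehat V$. Hence $\widehat P$ is transverse. It contains $\Sigma$, and $\widehat P\cap(V\times W)=R\cap(V\times W)=P$.
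\end{proof}

We may therefore use whole linear families as generators. The next section uses them to simulate a computation.

\section{Transverse Sets and Horn Systems}\label{sec:horn}

\begin{defi}
A \emph{linear Horn system} on $E=\F^s$ has finitely many \emph{predicates} and finitely many \emph{rules}
\[q_0(S_0a)\ \leftarrow\ q_1(S_1a),\dots,q_r(S_ra)\qquad(r\ge0).\]
Here the $q_i$ are predicates, and the $S_i$ are injective linear maps into $E$ from a space that depends on the rule. Each nonzero vector $a$ of that space gives an \emph{instance} of the rule. A \emph{fact} is an expression $q(b)$ with $0\ne b\in E$, where $q(b)$ is identified with $q(\lambda b)$ for $\lambda\ne0$. A \emph{model} is a set of facts closed under all instances. A fact is \emph{derivable} if it belongs to every model, or equivalently, if it has a finite derivation.
\end{defi}

\begin{thm}\label{thm:horn}
From a linear Horn system on $E=\F^s$ one can compute in polynomial time a finite set $\Sigma\subseteq V\times W$, and for each predicate $q$ linear embeddings of $E$ into $V$ and into $W$, both written $b\mapsto b^q$, such that
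\[q(b)\text{ is derivable}\iff(b^q,b^q)\in\cl(\Sigma).\]
If the numbers of predicates, rules and premises are bounded, then $\dim V+\dim W=O(s)$.
\end{thm}
\begin{proof}
\emph{Step 1: symmetric constraints.} A linear dependence lets us infer any one of its vectors from the others. We begin by expressing rules through constraints with the same symmetry.

A \emph{check} $\rho$ consists of a space $E_\rho$, a nonempty set $N(\rho)$ of predicates, and injective linear maps $S_{\rho q}:E_\rho\to E$ for $q\in N(\rho)$. Its \emph{instance} at a line $\sg a\subseteq E_\rho$ has the facts $q(S_{\rho q}a)$, $q\in N(\rho)$. A set $I$ of facts is \emph{stable} if no instance of a check has exactly one fact outside $I$.

For each rule introduce new predicates $p_0$ and $p_i',p_i''$ for $1\le i\le r$, used for this rule only. Introduce checks with the instances
\begin{gather*}
\{q_0(b),p_0(b)\},\qquad\{q_i(b),p_i'(b)\},\qquad\{q_i(b),p_i''(b)\}\qquad(1\le i\le r),\\
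\{p_0(S_0a),\ p_1'(S_1a),\ p_1''(S_1a),\ \dots,\ p_r'(S_ra),\ p_r''(S_ra)\}.
\end{gather*}
The checks in the first line say that each new predicate is a copy of an old one. Given this, an instance of the last check has exactly one fact outside $I$ iff all premises of the rule instance are in $I$ and its conclusion is not. This is because every premise occurs twice. So the stable sets are exactly the models, extended by copying. Thus an old fact is derivable iff it lies in every stable set. Notice also that
\begin{equation}\label{eq:girth}
\text{two distinct checks share at most one predicate.}
\end{equation}

\emph{Step 2: the linear families.} With $q$ ranging over all predicates and $\rho$ over all checks, let
\[V_0=\bigoplus_qE\oplus\bigoplus_\rho E_\rho,\qquad W_0=\bigoplus_qE.\]
Superscripts again indicate summands. Let $P\subseteq V_0\times W_0$ be the closure of the following linear families, each with parameter $a\in E_\rho$:
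\begin{align}
&\big(a^\rho-(S_{\rho q}a)^q,\ (S_{\rho q}a)^q\big)&&\text{for each $\rho$ and each $q\in N(\rho)$},\label{eq:edge}\\
&\Big(a^\rho,\ \sum_{q\in N(\rho)}(S_{\rho q}a)^q\Big)&&\text{for each $\rho$}.\label{eq:check}
\end{align}
We claim that $(b^q,b^q)\in P$ iff $q(b)$ lies in every stable set. Applying Theorem~\ref{thm:fg} to $P$ will then finish the proof, including the dimension bound.

Let $I_P=\{q(b)\mid(b^q,b^q)\in P\}$. By~\eqref{eq:edge}, the fact $q(S_{\rho q}a)$ is in $I_P$ iff $(S_{\rho q}a)^q$ is in the row $P(a^\rho)$. By~\eqref{eq:check}, if this holds for all but one $q\in N(\rho)$, it holds for all. So $I_P$ is stable, which proves the ``if'' direction.

\emph{Step 3: no other facts are generated.} Let $I$ be any stable set. We construct a transverse set $P_I\supseteq P$ that contains $(b^q,b^q)$ only if $q(b)\in I$.

For a fact $c=q(b)$, let $X_c\subseteq V_0$ be spanned by the vectors $a^\rho-b^q$ with $q\in N(\rho)$ and $S_{\rho q}a=b$, together with $b^q$ if $c\in I$. By injectivity there is at most one such vector for each $\rho$. Consequently,
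\begin{equation}\label{eq:support}
\text{if $c\notin I$, every nonzero vector of $X_c$ has at least two nonzero components.}
\end{equation}
For an instance $\alpha=(\rho,\sg a)$, let $Y_\alpha\subseteq W_0$ be spanned by the sum in~\eqref{eq:check} and by those of its terms $(S_{\rho q}a)^q$ for which $q(S_{\rho q}a)\in I$. Let $P_I$ be the union of the trivial pairs, all sets $X_c\times\sg{b^q}$, and all sets $\sg{a^\rho}\times Y_\alpha$. It contains the families~\eqref{eq:edge} and~\eqref{eq:check}.

Consider the row at $x\ne0$.
\begin{itemize}
\item Suppose $x$ has at least two nonzero components. Then $x$ is in no $\sg{a^\rho}$, and it is in at most one $X_c$. Indeed, let $x\in X_{q(b)}$. If $x$ has a nonzero predicate component, that component determines $q$ and $\sg b$. Otherwise $x$ has nonzero components at two checks $\rho,\rho'$. Then~\eqref{eq:girth} determines $q$, and $b$ is proportional to $S_{\rho q}x_\rho$. So the row is a line or zero.
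\item Suppose $x=b^q$. By~\eqref{eq:support}, the row is $\sg{b^q}$ if $q(b)\in I$, and zero otherwise.
\item Suppose $x=a^\rho$, and let $\alpha=(\rho,\sg a)$. If $x\in X_c$ with $c=q(b)$, then $c$ is a fact of $\alpha$, and $c\in I$ by~\eqref{eq:support}. Thus $b^q\in Y_\alpha$. So the row is $Y_\alpha$.
\end{itemize}
Now consider the column at $y\ne0$.
\begin{itemize}
\item Suppose $y$ has at least two nonzero components. Then it is in no $\sg{b^q}$. If $y\in Y_{(\rho,\sg a)}$, then~\eqref{eq:girth} determines $\rho$, and any nonzero component of $y$ determines $\sg a$. So the column is a line or zero.
\item Suppose $y=b^q$, and let $c=q(b)$. If $y\in Y_\alpha$ with $\alpha=(\rho,\sg a)$, then $c$ is a fact of $\alpha$. If $c\notin I$, an expression of $y$ in the spanning vectors of $Y_\alpha$ must use the sum in~\eqref{eq:check}. By stability, $\alpha$ has a second fact outside $I$, and its component cannot cancel. This is impossible, so $c\in I$ and $a^\rho\in X_c$. Hence the column is $X_c$.
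\end{itemize}
Thus $P_I$ is transverse and contains $P$. The second case for rows shows that $(b^q,b^q)\in P_I$ only if $q(b)\in I$. This proves the claim.
\end{proof}

\section{Decision Problems for Subspace Lattices}\label{sec:main}

\subsection{The Membership Problem}

\begin{thm}\label{thm:Q}
For every recursively enumerable $H\subseteq\N$ there are $d$, subspaces $U_1,\dots,U_k$ of $\Q^d$, and a computable sequence $X_0,X_1,\dots$ of subspaces of $\Q^d$, such that
\[X_n\in\Lat(U_1,\dots,U_k)\iff n\in H.\]
In particular, some finitely generated sublattice of some $\Sub(\Q^d)$ has undecidable membership problem. The same holds over every field of characteristic zero, with all subspaces given by rational bases.
\end{thm}
\begin{proof}
Take a register machine that halts from state $q_0$ and register contents $(n,0,\dots,0)\in\N^r$ iff $n\in H$~\cite{Min}. We define a linear Horn system on $\Q^{1+r}$. Write its vectors as $(t,c)$, and let $u_i$ be the $i$th unit vector of $\Q^r$. The predicates are the states and $\mathsf{nat}_1,\dots,\mathsf{nat}_r$. A side condition $c_i=0$ means that the parameter of the rule ranges over that hyperplane. Include the rules
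\[\mathsf{nat}_i(t,c)\leftarrow\quad(c_i=0),\qquad\qquad\mathsf{nat}_i(t,c+tu_i)\leftarrow\mathsf{nat}_i(t,c).\]
Then $\mathsf{nat}_i(1,c)$ is derivable iff $c_i\in\N$. Translate the instruction at each state $q$ as follows.
\begin{itemize}
\item \emph{Halt} becomes the rule $q(t,c)\leftarrow$ with no premises.
\item \emph{Increment $c_i$ and go to $q'$} becomes $q(t,c)\leftarrow q'(t,c+tu_i)$.
\item \emph{If $c_i=0$ go to $q'$, otherwise decrement $c_i$ and go to $q''$} becomes
\[q(t,c)\leftarrow q'(t,c)\quad(c_i=0),\qquad q(t,c+tu_i)\leftarrow q''(t,c),\ \mathsf{nat}_i(t,c).\]
\end{itemize}
All maps are injective and preserve $t$. So an instance with conclusion $q(1,c)$ may be normalized to $t=1$. Let $c\in\N^r$, and let $q$ be a non-halting state. Then $q(1,c)$ is the conclusion of exactly one instance whose $\mathsf{nat}$ premise, if any, is derivable. The remaining premise is the next configuration of the machine. Induction on derivations and on runs shows that $q(1,c)$ is derivable iff the machine halts from $(q,c)$.

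Apply Theorem~\ref{thm:horn} to this system and the facts $q_0(1,n,0,\dots,0)$. We obtain one finite set $\Sigma$, and computable nonzero vectors $\xi_n,\eta_n$, with
\begin{equation}\label{eq:H}
(\xi_n,\eta_n)\in\cl(\Sigma)\iff n\in H.
\end{equation}
Take the generators from Lemma~\ref{lem:lattice}, and let $X_n=[\sg{\xi_n},\sg{\eta_n}]$. Other fields of characteristic zero are covered by~\ref{scalars}.
\end{proof}

Over finite fields the same construction gives an exponential lower bound, which needs no complexity assumption.

\begin{thm}\label{thm:finite}
Fix a finite field $\F$. The membership problem for $k$ subspaces of $\F^d$, with $d$ and $k$ part of the input, is EXPTIME-complete. It can be decided in time $k\,2^{O(d)}$. There is an $\varepsilon>0$ such that no deterministic Turing machine decides it in time $2^{\varepsilon d}k^{O(1)}$.
\end{thm}
\begin{proof}
Sending a subspace to the partition of $\F^d$ into its cosets is a lattice embedding that preserves the bounds. So Theorem~\ref{thm:part} with $n=|\F|^d$ gives the upper bound.

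For the lower bounds we may assume by~\ref{scalars} that $\F$ is prime. A language decidable in time $2^{O(s)}$, where $s=s(n)\ge n$ is a polynomial, is accepted by an alternating machine in space $O(s)$~\cite{CKS}. After changing $s$ by a constant factor, we may assume that this machine has one circular binary tape of length $s$, which initially encodes the input. Each move rewrites the first cell and rotates the tape by one position in either direction.

Represent the configuration with state $q$ and tape $w$ by the fact $q(1,w)$ on $\F^{1+s}$. For a state $q$ and a scanned bit $\gamma$, we use rules with parameter $(t,w_2,\dots,w_s)$ and conclusion $q(t,\gamma t,w_2,\dots,w_s)$. A move that writes $\gamma'$, applies the rotation $\theta$ and enters $q'$ contributes the premise
\[q'\big(t,\theta(\gamma't,w_2,\dots,w_s)\big).\]
An existential state gets one rule for each available move. A universal state gets one rule with all available moves as premises. An accepting state gets a rule without premises, and a rejecting state gets none. All maps are injective. If the conclusion of an instance is a configuration, its premises are the corresponding successors. So a configuration is derivable iff it has a finite accepting computation tree.

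The numbers of predicates, rules and premises depend only on the machine. Theorem~\ref{thm:horn} and Lemma~\ref{lem:lattice} therefore give a polynomial-time reduction to membership, with $d=O(s)$ and $k=O(s^2)$. This proves EXPTIME-hardness.

By the time hierarchy theorem, some language is decidable in time $2^{O(n)}$ but not in time $O(2^n)$. For this language the reduction has $d\le cn$ for a constant $c$. With $\varepsilon=1/(2c)$, a membership algorithm running in time $2^{\varepsilon d}k^{O(1)}$ would decide the language in time $2^{n/2}n^{O(1)}$, a contradiction.
\end{proof}

For linear Aumann structures over a finite field, listing all states and applying Theorem~\ref{thm:part} is thus optimal up to a polynomial.

\subsection{The Meet of Two Join-Endomorphisms}

We return to the problem of~\cite{QPRV}, with inputs of a very simple form. A \emph{table} for a join-endomorphism $f$ of $\Sub(\F^d)$ is a finite list of lines with their images, such that $f$ sends every other nonzero subspace to $\F^d$.

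Let $\Sigma$ be a finite set of pairs with nonzero first entries. For each line $\Lambda$, let $Y_\Lambda$ be the span of $\{y\mid(x,y)\in\Sigma,\ x\in\Lambda\}$. Call $\Sigma$ \emph{separated} if $Y_\Lambda\cap Y_{\Lambda'}=0$ whenever $\Lambda\ne\Lambda'$. In that case the trivial pairs and the sets $\Lambda\times Y_\Lambda$ already form a transverse set, which is $\cl(\Sigma)$. So for $\Sigma\subseteq\F^d\times\F^d$, the map $f_{\cl(\Sigma)}$ has the table $\Lambda\mapsto Y_\Lambda^\perp$, with at most $|\Sigma|$ entries.

\begin{lem}\label{lem:split}
From a finite $\Sigma\subseteq V\times W$ one can compute in polynomial time $W'\supseteq W$ and separated sets $\Sigma_0,\Sigma_1\subseteq V\times W'$ with $\cl(\Sigma_0\cup\Sigma_1)\cap(V\times W)=\cl(\Sigma)$.
\end{lem}
\begin{proof}
Let $(x_i,y_i)$ be the nontrivial pairs of $\Sigma$. Adjoin to $W$ a new basis vector $v_i$ for each $i$, and put $\Sigma_\epsilon=\{(x_i,v_i+\epsilon y_i)\}_i$. The second entries in each $\Sigma_\epsilon$ are independent, so both sets are separated. The closure of their union contains $\Sigma$. It is contained in the preimage of $\cl(\Sigma)$ under the projection $V\times W'\to V\times W$ that sends every $v_i$ to $0$.
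\end{proof}

\begin{thm}\label{thm:two}
\leavevmode
\begin{enumerate}
\item For some $d$, there are $f,g\in\End(\Sub(\Q^d))$ given by tables such that $f\meetE g$ is not computable.
\item For each prime $p$ the following problem is EXPTIME-complete: given tables for $f,g\in\End(\Sub(\F_p^d))$ and vectors $x,y$, decide whether $(f\meetE g)(\sg x)\subseteq\sg y^\perp$.
\end{enumerate}
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:split} to the sets $\Sigma$ from the proofs of Theorem~\ref{thm:Q}, with $H$ undecidable, and Theorem~\ref{thm:finite}. Pad the two spaces to a common dimension, and let $f=f_{\cl(\Sigma_0)}$ and $g=f_{\cl(\Sigma_1)}$. For $x,y$ in the original spaces, Lemma~\ref{lem:endo} gives
\[(f\meetE g)(\sg x)\subseteq\sg y^\perp\iff(x,y)\in\cl(\Sigma).\]
This proves (1) and the hardness in (2). The problem in (2) is in EXPTIME, because a closure can be computed explicitly among the $p^{2d}$ pairs of vectors.
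\end{proof}

\subsection{The Equality and Generation Problems}

So far we have asked whether one particular element is generated. Over $\Q$, we can arrange that generating this element causes everything to be generated.

\begin{lem}\label{lem:collapse}
Let $\F=\Q$. Let $\Sigma_0,\Sigma_1\subseteq V\times W$ be separated, and let $\xi\in V$ and $\eta\in W$ be nonzero. Let $V'\supseteq V$ and $W'\supseteq W$ have dimension $D=\max(\dim V,\dim W)+2$. One can compute separated sets $\Sigma_0',\Sigma_1'\subseteq V'\times W'$ and nonzero vectors $x^\circ\in V'$, $y^\circ\in W'$, such that $P'=\cl(\Sigma_0'\cup\Sigma_1')$ satisfies the following.
\begin{enumerate}
\item If $(\xi,\eta)\in\cl(\Sigma_0\cup\Sigma_1)$, then $P'=V'\times W'$.
\item Otherwise, the row of $P'$ at $x^\circ$ and its column at $y^\circ$ are zero.
\end{enumerate}
\end{lem}
\begin{proof}
Put $x_0=\xi$. Choose $y_0\in W'\setminus W$, and let $W_1=W+\sg{y_0}$, a proper subspace of $W'$. Choose a basis $w_1,\dots,w_D$ of $W'$ outside $W_1$, and write $j(t)=\lceil t/D\rceil$. For $t=1,\dots,D^2$ choose successively $x_t\in V'$ and
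\[y_t=y_{t-1}+\lambda_tw_{j(t)},\qquad z_t=y_{t-1}+\mu_tw_{j(t)}\qquad(\mu_t\ne0),\]
so that the following conditions hold, where $t\ge1$.
\begin{enumerate}[label=(\roman*)]
\item The vectors $x_t$ and $x_t-x_{t-1}$ lie outside $V$ and span $2D^2$ distinct lines. For each $j$, the $x_t$ with $j(t)=j$ form a basis of $V'$.
\item The vectors $y_t$ and $z_t$ lie outside $W_1$ and span $2D^2$ distinct lines, none equal to any $\sg{w_j}$.
\end{enumerate}
For (i), each $x_t$ has to avoid finitely many proper affine subspaces. For (ii), the vectors $y_{t-1}$ and $w_{j(t)}$ are independent. So distinct scalars give distinct lines, and at most one of these lies in $W_1$. Since $\Q$ is infinite, suitable choices exist and can be found by search. Choose also $x^\circ\notin V$ and $y^\circ\notin W_1$ outside the lines in (i) and (ii). Let
\begin{align*}
\Sigma_0'&=\Sigma_0\cup\{(x_t-x_{t-1},y_{t-1}),\ (x_t,z_t)\mid1\le t\le D^2\},\\
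\Sigma_1'&=\Sigma_1\cup\{(\xi,y_0-\eta)\}.
\end{align*}
These sets are separated, by (i), (ii) and $y_0\notin W$. Let $P=\cl(\Sigma_0\cup\Sigma_1)\subseteq V\times W$.

Suppose $(\xi,\eta)\in P$. Then $(x_0,y_0)\in P'$. From $(x_{t-1},y_{t-1})\in P'$ we obtain in turn $(x_t,y_{t-1})$, $(x_t,w_{j(t)})$ and $(x_t,y_t)$. By (i), the column at every $w_j$ is $V'$. Hence $P'=V'\times W'$.

Suppose $(\xi,\eta)\notin P$. Let $P_1$ consist of $P$, the trivial pairs, and $\sg\xi\times(P(\xi)+\sg{y_0-\eta})$. Its rows are subspaces. Its columns at nonzero vectors of $W$ are those of $P$, and its columns outside $W$ are $\sg\xi$ or zero. So $P_1$ is transverse. Its column at $y_0$ is zero, since $\eta\notin P(\xi)$.

The new pairs $(x,y)$ of $\Sigma_0'$ therefore lie in zero rows and zero columns of $P_1$. No two of them have proportional first entries or proportional second entries. Adding all the sets $\sg x\times\sg y$ to $P_1$ thus gives a transverse set. This set contains $P'$, and its row at $x^\circ$ and column at $y^\circ$ are zero.
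\end{proof}

\begin{thm}\label{thm:gen}
There is a fixed $D$ for which both of the following problems are undecidable.
\begin{enumerate}
\item Given tables for $f,g\in\End(\Sub(\Q^D))$, is $f\meetE g$ the constant map with value $\bot$?
\item Given finitely many subspaces of $\Q^{2D}$, do they generate $\Sub(\Q^{2D})$?
\end{enumerate}
\end{thm}
\begin{proof}
Start from~\eqref{eq:H} with $H$ undecidable. Apply Lemma~\ref{lem:split}, and then Lemma~\ref{lem:collapse} with $(\xi,\eta)=(\xi_n,\eta_n)$. The dimension $D\ge3$ does not depend on $n$, and $P'=V'\times W'$ iff $n\in H$. By Lemma~\ref{lem:endo}, this proves (1).

For (2), take the generators of $M_{P'}$ from Lemma~\ref{lem:lattice}. Choose $v\notin\sg{y^\circ}^\perp$, and add the generator
\[C=[0,\sg{y^\circ}]+\sg{(x^\circ,v)}\subseteq V'\oplus W'.\]

Suppose $n\notin H$. We show that $M_{P'}\cup\{C\}$ is a sublattice. Let $U=[A,B]\in M_{P'}$. If $y^\circ\in B$, then $A=0$ and $U\subseteq C$. If $x^\circ\in A$, then $B=0$ and $U\supseteq C$. In the remaining case, $C+U\supseteq0\oplus W'\supseteq C\cap U$. The sum then has the form $[A',0]$ and the intersection has the form $[0,B']$, so both belong to $M_{P'}$. This sublattice is proper, because it omits the line $\sg{(x^\circ,v)}$.

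Suppose $n\in H$. Then all subspaces $A\oplus B$ are generated, and so is $\sg{(x^\circ,v)}=C\cap(\sg{x^\circ}\oplus\sg v)$. For independent $x,x'\in V'$ and nonzero $y\in W'$ we have
\[\sg{(x',y)}=\big(\sg{(x,y)}+\sg{(x'-x,0)}\big)\cap\big(\sg{x'}\oplus\sg y\big).\]
At most two such steps replace $x$ by any nonzero vector, and the same holds for $y$. Hence all lines are generated, and so are all subspaces.
\end{proof}

\section{Concluding Remarks and Related Work}

We have treated generated sublattices as meets of join-endomorphisms. For partitions this gives a polynomial-time algorithm. For subspaces it leads to transverse sets, in which finitely many pairs can encode an arbitrary computation. We have not tried to minimize the dimension or the number of generators in Theorem~\ref{thm:Q}. Three subspaces always generate a finite lattice, and the least number that gives undecidability is left open. So is the best exponent in Theorem~\ref{thm:part}.

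The iteration in Proposition~\ref{prop:algo} is adapted from~\cite{QRRV,QPRV}, where it runs over all elements of the lattice. Similar descending iterations compute least preimages of bounded lattice homomorphisms~\cite{FJN}. Kauer and Krupka~\cite{KK} compute generated sublattices of a concept lattice from its formal context. Every context for $\Part(n)$ has exponential size, since $\Part(n)$ has $2^{n-1}-1$ coatoms. Cz\'edli and Oluoch~\cite{CO} study generating sets of partition lattices, partly by computer for small $n$. Theorem~\ref{thm:part} recognizes such sets in polynomial time.

Gelfand and Ponomarev showed that $\Sub(\F^d)$ is four-generated for prime $\F$ and $d\ge3$; see~\cite{Cz} for this result and its extensions. Theorem~\ref{thm:gen} shows that, for some $d$, the finite generating sets of $\Sub(\Q^d)$ admit no decidable characterization.

Undecidability is known for word problems of modular lattices and projective geometries~\cite{Lip,Fre}, and for consistency and finiteness problems~\cite{HTZ,Her}. Those results concern abstract presentations, or spaces whose dimension is not bounded in advance. In Theorem~\ref{thm:Q} the space and the generators are fixed, and any equation between two terms in the generators can be checked by Gaussian elimination. The result is closer to Mihailova's theorem on subgroups of a direct product of free groups~\cite{Mih}, since $M_P$ is a sublattice of $\Sub(V)\times\Sub(W)$. We know of no earlier undecidability or EXPTIME-hardness result for membership in lattices of subspaces.

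Transverse sets correspond to the bi-ideals that define tensor products of semilattices~\cite{Fra,GW}. In additive combinatorics, Bienvenu, Gonz\'alez-S\'anchez and Mart\'inez~\cite{BGM} showed that they need not be zero sets of bilinear maps. By~\eqref{eq:H}, a finitely generated one over $\Q$ need not even be decidable. Finally, the stable sets of Section~\ref{sec:horn} are the complements of the stopping sets of coding theory~\cite{DPTRU}, and the use of auxiliary coordinates for addition in Lemma~\ref{lem:local} is in the spirit of classical coordinatization~\cite{vN}.

\end{document}
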